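\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\dotex}{{\frac{d}{dt}}}

\title{\LARGE \bf Online Cram\'er-Rao bounds for controllable reversible systems require a Lie group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Cram\'er-Rao bound of a deterministic system observed in Gaussian noise generally depends on the unknown trajectory. Bonnabel and Barrau showed that for attitude filtering it can nevertheless be computed online. In this paper converse results are established for observable systems on an arbitrary connected manifold. Assume the system is reversible (as are driftless systems with symmetric inputs), and either controllable or analytic. Unless its motions form a finite-dimensional Lie group, we prove there is a periodic experiment, with fixed noise levels, in which \emph{no algorithm} can compute the bound after $N$ periods within a factor $N^{1/64}$, uniformly over the initial states near a known one. The same obstruction is exhibited for attitude filtering with a gyroscope bias. Then we allow a drift, and require one scalar, the information gain, to be \emph{exactly} trajectory independent for all measurement schedules. Independence from the initial state again forces a Lie group. Under strong accessibility, independence from the input holds if and only if the system is linear on a homogeneous space with compact isotropy and its sensors have invariant Fisher information.
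\end{abstract}

\section{Introduction}

We study the question of which nonlinear systems allow the accuracy limit of an estimation problem to be known while the data are being collected. For deterministic dynamics, Taylor \cite{taylor} identified the Cram\'er-Rao bound with the covariance of an Extended Kalman Filter (EKF) linearized along the true trajectory, which the user does not have. Bonnabel and Barrau \cite{bb15} found that this difficulty disappears for attitude filtering on $SO(3)$ with isotropic noise, where the bound is the covariance of the Invariant EKF (IEKF). They attributed this to the Lie group structure. It is not obvious that such a structure is needed. The data locate the trajectory more and more precisely, and one may hope to get the bound, at least roughly, by evaluating it along an estimate.

In Section \ref{sec:main} we prove the structure is needed, for observable reversible systems that are controllable or analytic. If their motions do not form a Lie group, some periodic experiment has pairs of trajectories that are statistically indistinguishable, and whose bounds differ by a power of the elapsed time. This defeats every algorithm, whatever its memory and computing power. As an application of the same mechanism, we show the property discovered in \cite{bb15} is lost as soon as a gyroscope bias is added to the state.

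In Section \ref{sec:drift} we drop reversibility, controllability and analyticity. We prove a Lie group is still forced if the information gain, a ratio of two determinants, is exactly independent of the initial state for all measurement schedules. In Section \ref{sec:iekf} we determine the observable, strongly accessible systems for which it is independent of the input. This is a Fisher information version of the absence of dual effect \cite{feldbaum,barshalom}. The answer is a class of linear systems on homogeneous spaces in the sense of Jouan \cite{jouan}, which contains both Kalman's setting and that of \cite{bb15}.

The closest earlier results concern the estimation error. On a given Lie group, the invariant error is autonomous exactly for group affine dynamics \cite{bb17}, and \cite{bb22} builds suitable groups for many navigation problems. Liu and Shen \cite{liu} study when a manifold with a connection carries systems with an exact state-independent linearization. Van Goor and Mahony \cite{vangoor} prove a controllable system admits an exactly conserved (``synchronous'') error if and only if it comes from a Lie group action. For biased inputs on non-abelian groups, \cite{khosravian} rules out an autonomous error within a class of observers. These converses start from an exact identity satisfied by the nonlinear error. Here no error variable, connection or observer is assumed, and the main theorem starts from the mere possibility of roughly estimating two numbers from noisy data.

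\section{An obstruction to online computation}\label{sec:main}

\subsection{The Cram\'er-Rao bound along a trajectory}

Let $M$ be a connected smooth manifold of dimension $n$, and consider the system
\begin{equation}\label{sys}
\dotex x_t=f_{u(t)}(x_t),\qquad Y_k=h_{s_k}(x_{t_k})+V_k .
\end{equation}
The $f_a$, $a\in U$, are complete smooth vector fields. The input $u$ is known and piecewise constant, and $\phi^u_t$ denotes its flow. The sensors $h_s$ are smooth maps into Euclidean spaces, and the $V_k$ are independent centered Gaussian vectors with covariance $\lambda_k^{-1}I$. A \emph{schedule} $\sigma$ is a finite list of triples $(t_k,s_k,\lambda_k)$ with $t_k\geq0$ and $\lambda_k>0$.

Sensor $s$ has information tensor $g_s=Dh_s^TDh_s$. Write $\gamma^*g=D\gamma^T(g\circ\gamma)D\gamma$ for the pull-back by a diffeomorphism. The Fisher information on the initial state is
\begin{equation}\label{fisher}
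J^u_\sigma=\sum_k\lambda_k\,(\phi^u_{t_k})^*g_{s_k},
\end{equation}
and the Cram\'er-Rao bound on the current state is
$$
P=D\phi^u_t(x_0)\,J^u_\sigma(x_0)^{-1}D\phi^u_t(x_0)^T .
$$
This is the bound of \cite{taylor}, and that of \cite{bb15} without the curvature terms.

\subsection{Statement of the obstruction}

\subsubsection{Preliminaries}

Let $\Gamma$ be the group of diffeomorphisms generated by the flows of the $f_a$, and $\LL$ the Lie algebra generated by these fields. By a theorem of Palais \cite{palais} (see also \cite{jouan}), if $\dim\LL<\infty$ then all fields of $\LL$ are complete and $\Gamma$ is a Lie group acting smoothly on $M$.

The system is called
\begin{itemize}
\item \emph{observable} if $J^{u^\circ}_{\sigma^\circ}(x^\circ)\succ0$ for at least one input $u^\circ$, schedule $\sigma^\circ$ and state $x^\circ$;
\item \emph{reversible} if for each $a$ there is $a'$ with $f_{a'}=-f_a$;
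\item \emph{analytic} if $M$ and the $f_a$ are real analytic.
\end{itemize}
We let $\tau^\circ$ be the last time in $\sigma^\circ$. For a reversible system each element of $\Gamma$ is the flow of an input, and \emph{controllability} means that $\Gamma$ is transitive.

A \emph{periodic experiment} is a $\tau$-periodic input together with a schedule in $[0,\tau)$, repeated in each period. It is \emph{regular at} $x^*$ if the information of one period is positive definite at $x^*$. Let $P_N(x_0)$ be the bound at time $N\tau$. Let $\alpha_N(x_0)$ and $\beta_N(x_0)$ be its smallest and largest eigenvalues with respect to any fixed Riemannian metric.

\begin{dfn}\label{def:online}
The bound is \emph{computable online near $x^*$ within a factor $F_N$} if there are a neighborhood $W$ of $x^*$ and measurable functions $\hat\alpha_N,\hat\beta_N$ of the data of the first $N$ periods such that, for all large $N$ and all $x_0\in W$, with probability at least $2/3$ both $\hat\alpha_N/\alpha_N(x_0)$ and $\hat\beta_N/\beta_N(x_0)$ lie in $[1/F_N,F_N]$.
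\end{dfn}

This asks for little. The algorithm knows the model, the input and $x^*$, it need not be recursive, and it need not find the axes of the error ellipsoid. The system of \cite{bb15}, with the bi-invariant metric, meets the requirement with $F_N=1$.

\subsubsection{Main result}

\begin{thm}\label{thm:main}
Let \eqref{sys} be observable, reversible, and either controllable or analytic. If $\dim\LL>n^2+n$, there are a state $x^*$ and a periodic experiment, regular at $x^*$, whose bound is not computable online near $x^*$ within a factor $N^{1/64}$.
\end{thm}

Thus, if the bound of such a system can always be computed online, even up to a constant factor, then $\Gamma$ is a Lie group of dimension at most $n^2+n$. In the controllable case $M$ is one of its homogeneous spaces. The obstruction comes from the following kind of fixed point.

\begin{dfn}
A point $x^*$ is \emph{parabolic} for a diffeomorphism $\gamma$ if, in a chart centered at $x^*$,
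$$
\gamma(z)=z+Q(z)+O(|z|^3),
$$
where $Q\neq0$ is a homogeneous quadratic map.
\end{dfn}

This property does not depend on the chart, and it is shared by $\gamma^{-1}$.

\begin{prop}\label{prop:par}
Let a periodic experiment be regular at $x^*$, and let $x^*$ be parabolic for its period map $\gamma=\phi^u_\tau$. For infinitely many $N$ there is an initial state $x^N$, at distance $O(N^{-3/4})$ from $x^*$, such that
\begin{enumerate}
\item the laws of the data of the first $N$ periods under $x^N$ and $x^*$ are at total variation distance $O(N^{-1/4})$;
\item the values at $x^N$ and $x^*$ of $\alpha_N$, or those of $\beta_N$, differ by a factor larger than $N^{1/32}$.
\end{enumerate}
Hence the bound is not computable online near $x^*$ within a factor $N^{1/64}$.
\end{prop}

The proof uses only the period map and the outputs of one period. So the proposition also holds for systems with drift and for smooth periodic inputs.

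\subsection{Application to attitude filtering with a biased gyroscope}

We first illustrate the mechanism by adding an unknown constant bias $b\in\RR^3$ to the system of \cite{bb15}:
\begin{equation}\label{bias}
\dotex R_t=R_t(\omega(t)-b)_\times,\qquad Y^i_k=R_{t_k}^Td^i+V^i_k .
\end{equation}
Here $d^0,d^1$ are not collinear, the noise variances are fixed, $(a)_\times y=a\times y$, and we write $\exp(a)$ for the matrix exponential of $(a)_\times$.

\begin{prop}\label{prop:bias}
Let $\omega(t)=(2,\sin2t,\cos2t)$ and $t_k=2\pi k/p$, with $p\geq9$ an integer. The bound of \eqref{bias} is not computable online near $(R_0,b)=(I,0)$ within a factor $N^{1/64}$.
\end{prop}

\emph{Proof.} The trajectory from $(I,0)$ is $U_t=\exp(te_3)\exp(2te_1)$, of period $2\pi$. The two factors oscillate at different frequencies about $e_3e_3^T$ and $e_1e_1^T$, whose product is zero. Hence $\int_0^{2\pi}U_t\,dt=0$.

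A general trajectory is $R_t=R_0W_tU_t$, with $W_0=I$ and $\dotex W_t=-W_t(U_tb)_\times$. So the period map is $(R,b)\mapsto(RW_{2\pi},b)$. The first-order term of $W_{2\pi}$ in $b$ vanishes, and
$$
\log W_{2\pi}=\frac12\int_0^{2\pi}\!\!\int_0^t U_sb\times U_tb\;ds\,dt+O(|b|^3).
$$
For $b=\epsilon e_1$ the integrand is $\epsilon^2\sin(t-s)e_3$, and the quadratic term is $\pi\epsilon^2e_3$. Thus $(I,0)$ is parabolic.

To first order, the outputs at times $0$ and $t_1$ determine $R_0$ and $(\int_0^{t_1}U_t\,dt)b$. On $[0,t_1]$ the angle of $U_t$ is at most $2\pi\sqrt5/9<\pi/2$. The integral therefore has a positive definite symmetric part and is invertible. The experiment is regular, and Proposition \ref{prop:par} applies. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:par}}

The quadratic term of a map tangent to the identity grows linearly under iteration. This is the idea behind H. Cartan's uniqueness theorem \cite{cartan}. We need a quantitative consequence for averaged first derivatives, without the help of Cauchy's estimates.

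\begin{lem}\label{lem:iter}
Let $\theta(z)=z+Q(z)+O(|z|^3)$ be smooth near $0\in\RR^n$, with $Q\ne0$ quadratic. Write $z_k=\theta^k(z)$, $A_k(z)=D\theta^k(z)$ and
$$
S_N(z)=\frac1N\sum_{k=0}^{N-1}A_k(z)^TA_k(z).
$$
For infinitely many $N$ there is $z$ such that $|z_k|\leq N^{-3/4}$ for $0\leq k\leq N$, and $S_N(z)$ has an eigenvalue outside $[N^{-1/30},N^{1/30}]$.
\end{lem}

\emph{Proof.} Put $\Lambda=N^{1/30}$. We show the following statement is false for every large $N$:

\smallskip
\noindent(H) If $1\leq m\leq N$ and $|y_k|\leq N^{-3/4}$ for $0\leq k\leq m$, then $\Lambda^{-1}I\preceq S_m(y)\preceq\Lambda I$.
\smallskip

This suffices. A violation gives the conclusion with $m$ in place of $N$, since $m\leq N$. Moreover $m\to\infty$ with $N$, since $S_m(y)\to I$ as $y\to0$ for fixed $m$.

Assume (H). Fix a unit vector $e$ with $q=|Q(e)|>0$, and $C$ such that $\|D\theta(y)\|\leq1+C|y|$ near $0$. Set $C_0=\exp(4C)$ and
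$$
B=\frac{17\Lambda^3}{q},\quad r=\frac BN,\quad L=4C_0\Lambda B,\quad\rho=Lr .
$$
As $\rho$ is a constant times $N^{-23/30}$, we have $1/N\leq\rho\leq N^{-3/4}$ for large $N$.

\emph{Step 1: a pointwise bound.} We claim that if $k\leq N$ and $|y_0|,\dots,|y_k|\leq\rho$, then
\begin{equation}\label{point}
\|A_k(y)\|^2\leq C_0\Lambda N\rho=L^2/4 .
\end{equation}
Let $\ell=\lceil1/\rho\rceil\leq2/\rho$. Along this orbit, any $\ell$ or fewer steps multiply squared lengths by at most $C_0$. This settles the case $k\leq\ell$. If $k>\ell$, (H) gives for each unit vector $\xi$
$$
\ell\,|A_k\xi|^2\leq C_0\sum_{j=k-\ell}^{k-1}|A_j\xi|^2\leq C_0k\Lambda ,
$$
and \eqref{point} follows.

\emph{Step 2: confinement.} Let $z=re$. We claim $|\theta^k(sz)|\leq\rho$ for all $s\in[0,1]$ and $k\leq N$. This is clear for $k=0$. If it holds up to $k<N$, then \eqref{point} gives $\|A_{k+1}(sz)\|\leq(1+C\rho)L/2\leq L$. Integrating along the segment from the fixed point $0$ yields $|\theta^{k+1}(sz)|\leq Lr=\rho$.

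In particular, \eqref{point} with $y=z_j$ shows that $A_{k,j}=D\theta^{k-j}(z_j)$ has norm at most $L$ for $0\leq j\leq k\leq N$.

\emph{Step 3: a secular term.} Taylor's formula and the identity $DQ(y)y=2Q(y)$ give
\begin{align*}
D\theta(y)Q(y)&=Q(\theta(y))+O(|y|^4),\\
D\theta(y)y&=\theta(y)+Q(\theta(y))+O(|y|^3).
\end{align*}
Take $y=z_j$ with $j<k$ and multiply by $A_{k,j+1}$:
\begin{align*}
A_{k,j}Q(z_j)&=A_{k,j+1}Q(z_{j+1})+O(L\rho^4),\\
A_{k,j}z_j&=A_{k,j+1}\big(z_{j+1}+Q(z_{j+1})\big)+O(L\rho^3).
\end{align*}
Let $w=Q(z)$ and $A_k=A_k(z)$. Summing the first line gives $A_{k,j}Q(z_j)=A_kw+O(NL\rho^4)$ for $j\leq k$. Summing the second then gives
$$
A_kz=z_k+kA_kw+O(N^2L\rho^4+NL\rho^3).
$$
The remainder is $O(rL^5B^3/N)=O(r\Lambda^{29}/N)=o(r)$. So for large $N$
\begin{equation}\label{secular}
k|A_kw|\leq|A_kz|+|z_k|+r,\qquad0\leq k\leq N.
\end{equation}

\emph{Step 4: contradiction.} By (H), $\sum_{k<N}|A_kz|^2\leq N\Lambda r^2$. Since $z_k=\int_0^1A_k(sz)z\,ds$, Jensen's inequality and (H) along the segment give the same bound for $\sum_{k<N}|z_k|^2$. So \eqref{secular} implies
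\begin{equation}\label{upper}
\sum_{k<N}k^2|A_kw|^2\leq9N\Lambda r^2 .
\end{equation}
Now let $m=\lfloor N/(2\Lambda^2)\rfloor\geq N/(4\Lambda^2)$. Using (H) at both $m$ and $N$,
$$
\sum_{m\leq k<N}|A_kw|^2\geq\Big(\frac N\Lambda-m\Lambda\Big)|w|^2\geq\frac{Nq^2r^4}{2\Lambda}.
$$
The left side of \eqref{upper} is thus at least $N^3q^2r^4/(32\Lambda^5)$. This yields $q^2B^2\leq288\Lambda^6$, whereas $q^2B^2=289\Lambda^6$. \hfill$\square$

\smallskip
We now prove the proposition by Le Cam's two-point method \cite{tsybakov}. Let $H(x)=(\sqrt{\lambda_k}\,h_{s_k}(\phi^u_{t_k}(x)))_k$ gather the normalized outputs of one period. The data are $H(\gamma^j(x_0))$, $0\leq j<N$, plus independent standard Gaussian vectors.

Work in a chart centered at $x^*$ and let $\theta=\gamma^{-1}$. In terms of the current state $z=\gamma^N(x_0)$,
$$
P_N^{-1}=\sum_{k=0}^{N-1}A_k(z)^Tv(z_k)A_k(z),
$$
where $v=D(H\circ\theta)^TD(H\circ\theta)$. Regularity gives $v(0)\succ0$. So, for orbits staying near $0$, the extreme eigenvalues of $P_N^{-1}$ are those of $NS_N(z)$ up to constant factors.

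We have $S_N(0)=I$. Take $z$ from Lemma \ref{lem:iter} and $x^N=z_N$. One extreme eigenvalue then changes by a factor at least $cN^{1/30}$, for a constant $c>0$. This proves 2) for large $N$. The Kullback-Leibler divergence between the two laws is
$$
\frac12\sum_{k=1}^N|H(z_k)-H(0)|^2=O(N\cdot N^{-3/2}),
$$
and Pinsker's inequality proves 1).

Finally let $F_N=N^{1/64}$. By 2), the success events of Definition \ref{def:online} for $x^*$ and $x^N$ are disjoint. By 1), their probabilities under the respective laws sum to at most $1+O(N^{-1/4})$. They cannot both reach $2/3$, although $x^N\in W$ eventually. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

It remains to find a parabolic point. The argument is of the finite type kind familiar for geometric structures \cite{kobayashi}. We write $j^k_yX$ for the derivatives of orders $0$ to $k$ of a vector field $X$ at $y$.

\begin{lem}\label{lem:jets}
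Assume $\Gamma$ is transitive or the system is analytic. If no element of $\Gamma$ has a parabolic point in some nonempty open set $\Omega$, then $\dim\LL\leq n^2+n$.
\end{lem}

\emph{Proof.} Let $E$ be the linear span of the fields $\gamma_*f_a$, for $\gamma\in\Gamma$ and $a\in U$. We first show that for $X\in E$ and $y\in\Omega$
\begin{equation}\label{jets}
j^1_yX=0\quad\Longrightarrow\quad j^2_yX=0 .
\end{equation}
Let $F^k$ be the manifold of $k$-jets at $0$ of local diffeomorphisms $\RR^n\to M$. Diffeomorphisms act on $F^k$ by composition. So each field $X$ has a lift $X^{(k)}$, which vanishes at a point above $y$ if and only if $j^k_yX=0$. By Sussmann's orbit theorem \cite{sussmann}, each orbit of $\Gamma$ in $F^k$ is an immersed submanifold, charted by compositions of flows, whose tangent spaces are the values of the $X^{(k)}$, $X\in E$.

Take a point of $F^2$ above $y$, its orbit $O^2$, and the projection $O^1\subset F^1$ of this orbit. The map $O^2\to O^1$ sends $X^{(2)}$ to $X^{(1)}$, so it is a submersion. It is also injective: an element of $\Gamma$ that agrees with the identity at $y$ to first order does so to second order, as $y$ is not parabolic. An injective submersion has injective differential, which is \eqref{jets}.

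Next, suppose the dimension $d$ of $j^1_pE$ is constant for $p$ near $y\in\Omega$. We claim each $X\in E$ with $j^1_yX=0$ vanishes near $y$. Choose $X_1,\dots,X_d\in E$ whose $1$-jets form a basis of $j^1_pE$ near $y$. In a chart,
\begin{equation}\label{comb}
X=\sum_i c_iX_i,\qquad DX=\sum_i c_i\,DX_i,
\end{equation}
with smooth functions $c_i$ vanishing at $y$. For each $p$, apply \eqref{jets} at $p$ to $X-\sum_i c_i(p)X_i\in E$. This gives $D^2X=\sum_i c_iD^2X_i$. Differentiating \eqref{comb} then leaves $\sum_i(\partial_lc_i)\,j^1X_i=0$ for each $l$. So the $c_i$ are constant, hence zero, near $y$.

If the system is analytic, choose $y\in\Omega$ where $\dim j^1_yE$ is maximal over $\Omega$. The dimension is constant near $y$ and the fields of $E$ are analytic, so $j^1_yX=0$ implies $X=0$. If $\Gamma$ is transitive, conjugation shows there is no parabolic point in all of $M$, and that $\dim j^1_pE$ is constant. The zero set of $j^1X$ is then open and closed, and the same implication holds.

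In both cases $\dim E\leq n^2+n$. Being finite-dimensional and invariant under the flow of each $f_a$, the space $E$ satisfies $[f_a,E]\subset E$. Hence it contains $\LL$. \hfill$\square$

\smallskip
To prove the theorem, let $\Omega$ be the open set where $J^{u^\circ}_{\sigma^\circ}\succ0$. By Lemma \ref{lem:jets}, some $\gamma\in\Gamma$ has a parabolic point $x^*\in\Omega$. Let one period consist of $u^\circ$ on $[0,\tau^\circ]$, then its reversal, then an input whose flow is $\gamma$. Use the schedule $\sigma^\circ$, or any schedule in the period that contains it. The period map is $\gamma$ and the experiment is regular at $x^*$, so Proposition \ref{prop:par} applies. \hfill$\square$

\subsection{Remarks on the assumptions}

The threshold $n^2+n$ cannot be lowered. It is the dimension of $\LL$ for $\dotex x=Ax+b$ with input $(A,b)$, whose bound is exactly computable when $h(x)=x$. On the other hand a Lie group does not suffice in general: the projective group of the circle contains the parabolic map $x\mapsto x/(1+x)$.

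Reversibility cannot be dropped. Consider $\dotex x=-2x+u\sin x$ with $|u|\leq1$ and $h(x)=x$. Iterated brackets of $x\partial_x$ with $\sin x\,\partial_x$ have leading terms $x^k\sin^{(k)}(x)\partial_x$, so $\dim\LL=\infty$. Yet $|x_t-x'_t|\leq e^{-t}|x_0-x_0'|$. Hence the logarithms of the transition derivatives along two trajectories differ by at most $|x_0-x'_0|$, and their bounds agree at all times within a factor $e^{2|x_0-x'_0|}$.

\section{State-independent information for systems with drift}\label{sec:drift}

In view of the last example, we now ask for exact independence, but only of a scalar. When a schedule $\sigma$ with nonsingular information is enlarged to $\sigma'$, the \emph{information gain} is $\frac12\ln(\det J_{\sigma'}/\det J_\sigma)$. It measures the reduction in volume of the error ellipsoid, and involves no choice of coordinates.

\begin{dfn}
Two trajectories $(x,u)$ and $(x',u')$ are \emph{equally informative} if, in arbitrary fixed bases of the two tangent spaces, there is $c>0$ such that
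$$
\det J^u_\sigma(x)=c\,\det J^{u'}_\sigma(x')\quad\text{for every schedule }\sigma .
$$
\end{dfn}

Equivalently, they have the same nonsingular schedules and the same information gains. Let $\VV$ be the linear span of the tensor fields $\gamma^*g_s$, over all $\gamma\in\Gamma$ and all sensors $s$.

\subsection{Main result}

\begin{thm}\label{thm:state}
Let \eqref{sys} be observable, and consider the property

\smallskip
\noindent(S) for each input, all initial states are equally informative.
\smallskip

\noindent If (S) holds, then $\dim\LL\leq n^2+n$ and $\dim\VV\leq n(n+1)/2$. If $\Gamma$ is transitive and $o\in M$, then (S) holds if and only if $\VV$ is finite-dimensional and the polynomial $p(v)=\det v(o)$ on $\VV$ satisfies $p(\gamma^*v)=c(\gamma)p(v)$, with $c(\gamma)>0$, for all $\gamma\in\Gamma$.
\end{thm}

For instance, the algebra $\LL$ of \eqref{bias} contains all the fields $|b|^{2k}R(b\times e_1)_\times$. So no sensors making the system observable, and no choice of error coordinates, can give it a state-independent Riccati equation for all inputs and schedules.

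\subsection{Proof of the result}

The first step is a standard property of hyperbolic polynomials \cite{garding}, applied to the determinant.

\begin{lem}\label{lem:rel}
Let $(x,u)$ and $(x',u')$ be equally informative and admit a nonsingular schedule. Then the matrices $((\phi^u_t)^*g_s)(x)$ and $((\phi^{u'}_t)^*g_s)(x')$, indexed by $(t,s)$, satisfy the same linear relations.
\end{lem}

\emph{Proof.} The identity between determinants is polynomial in the weights $\lambda_k$, so it holds for weights of any sign. Let $J,J'\succ0$ be the two matrices of a nonsingular schedule. Suppose a linear combination equals $0$ along the first trajectory and $Z$ along the second. Then $c\det(J'+\mu Z)=\det J$ for all $\mu\in\RR$. So the symmetric matrix $J'^{-1/2}ZJ'^{-1/2}$ has only zero eigenvalues, and $Z=0$. \hfill$\square$

\smallskip
Assume (S). Then $v^\circ=J^{u^\circ}_{\sigma^\circ}$ is positive definite everywhere. For an input $u$ equal to $u^\circ$ on $[0,\tau^\circ)$, let $\VV_u$ be the span of the fields $(\phi^u_t)^*g_s$. By Lemma \ref{lem:rel}, an element of $\VV_u$ that vanishes at one point vanishes everywhere. So $\dim\VV_u\leq n(n+1)/2$.

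Choose such an input $\bar u$ with $\dim\VV_{\bar u}$ maximal, and $T\geq\tau^\circ$ such that the times $t\leq T$ already span $\VV_{\bar u}$. For any input $w$, let $\bar uw$ follow $\bar u$ up to time $T$ and then $w$. Its space contains $\VV_{\bar u}$, hence equals it. Therefore the span $\VV^+$ of the $(\phi^w_t)^*g_s$ over \emph{all} inputs satisfies
$$
(\phi^{\bar u}_T)^*\VV^+\subset\VV_{\bar u}\subset\VV^+ .
$$
Pull-backs are injective, so $\VV^+=\VV_{\bar u}$. Each forward flow maps this finite-dimensional space into itself, hence onto itself. So $\Gamma$ preserves it, and $\VV=\VV_{\bar u}$.

It follows that the Lie derivative $L_X$ preserves $\VV$ for $X=f_a$, and thus for all $X\in\LL$. Let $X\in\LL$ have $j^1_xX=0$ at some point. Then $L_Xv^\circ\in\VV$ vanishes at $x$, hence everywhere. So $X$ is a Killing field of the metric $v^\circ$. On a connected manifold a Killing field is determined by its $1$-jet at a point \cite{kobayashi}, so $X=0$. This proves $\dim\LL\leq n^2+n$.

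For the last assertion, (S) applied to $\bar u$ shows that $\det v/\det v^\circ$ is constant on $M$ for each $v\in\VV$. Pulling this function back by $\gamma$ and evaluating at $o$ gives $p(\gamma^*v)/p(\gamma^*v^\circ)=p(v)/p(v^\circ)$, as required. Conversely, $p(\gamma^*v)$ is the determinant of $v(\gamma(o))$ in a basis that does not depend on $v$. So the identity for $p$ makes $o$ and $\gamma(o)$ equally informative for every input, and transitivity gives (S). \hfill$\square$

\section{Links with Invariant Kalman filtering}\label{sec:iekf}

The bound of \cite{bb15} depends neither on the attitude nor on the angular velocity. We now show the second property alone characterizes a class of invariant systems. Let $\LL_0$ be the ideal of $\LL$ generated by the differences $f_a-f_{a'}$. The system is \emph{strongly accessible} if $\LL_0$ spans every tangent space.

\begin{thm}\label{thm:neutral}
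For an observable and strongly accessible system \eqref{sys}, the following are equivalent.
\begin{enumerate}
\item For each initial state, all inputs are equally informative.
\item All trajectories are equally informative.
\item $M=G/K$ with $G$ a connected Lie group and $K$ compact, each $g_s$ is $G$-invariant, and
\begin{equation}\label{affine}
\phi^u_t(\chi K)=\Upsilon^u_t\,\Phi_t(\chi)K,\qquad\chi\in G.
\end{equation}
Here $\Upsilon^u_t\in G$, and $\Phi_t$ is a one-parameter group of automorphisms of $G$, preserving $K$ and independent of $u$.
\end{enumerate}
In this case the whole information matrix on the current state is a $G$-invariant tensor that depends only on the time and the schedule.
\end{thm}

When $K$ is trivial, \eqref{affine} is group affine in the sense of \cite{bb17}. Linear systems correspond to $G=\RR^n$ and $\Phi_t=e^{tA}$. The system of \cite{bb15} corresponds to $SO(3)$ acting by right translations, with $\Phi_t$ the identity.

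\emph{Proof.} Clearly 2) implies 1).

\emph{1) implies 2).} Under 1), being equally informative is an equivalence relation on states. Two states reached from the same state at the same time $T$ are equivalent, as is seen from the schedules in $[T,\infty)$.

By strong accessibility, the fields $(-f_a,1)$ on $M\times\RR$ generate a Lie algebra of full rank. For such a family, Krener's construction \cite{krener} gives, from any point $(y,0)$, a composition of $n+1$ flows that has rank $n+1$ with respect to the durations, at some positive durations. By the implicit function theorem its endpoint $(x,T)$ is also reached from every $(y',0)$ with $y'$ near $y$. This means $y$ and $y'$ are both reached from $x$ at time $T$. So the classes are open, and since $M$ is connected there is only one.

\emph{2) implies 3).} Theorem \ref{thm:state} and its proof apply. Given two inputs $w,w'$, use Lemma \ref{lem:rel} for $\bar uw$ and $\bar uw'$ from the same initial state. The tensors at times up to $T$ are common to both inputs and span $\VV$, so the later tensors coincide too. Thus $(\phi^w_t)^*g_s$ does not depend on $w$. By concatenation, neither does $(\phi^w_t)^*v$ for any $v\in\VV$. So all the $L_{f_a}$ induce the same operator $\mathcal A$ on $\VV$, and $\LL_0$ annihilates $\VV$.

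The isometries of a connected Riemannian manifold form a Lie group with compact stabilizers \cite{kobayashi}. The diffeomorphisms fixing every $v\in\VV$ form a closed subgroup of the isometry group of $v^\circ$. Let $G$ be its identity component. By Palais' theorem the fields of $\LL_0$ are complete, and their flows lie in $G$. The orbits of $G$ are therefore open, so $M=G/K$, where $K$ is the compact stabilizer of a point $o$.

Fix $a\in U$ and choose $Y\in\LL_0$ with $Y(o)=f_a(o)$. The flow $\psi_t$ of the complete field $f_a-Y$ fixes $o$. It acts on $\VV$ as $e^{t\mathcal A}$, like every $\phi^u_t$. Hence $\Upsilon^u_t=\phi^u_t\psi_{-t}$ fixes each element of $\VV$, and lies in $G$ by continuity in $t$. As $\psi_t$ preserves $\VV$ and $o$, the map $\Phi_t(\chi)=\psi_t\chi\psi_{-t}$ is an automorphism of $G$ preserving $K$. This gives \eqref{affine}.

\emph{3) implies 2).} The map $\psi_t(\chi K)=\Phi_t(\chi)K$ normalizes the action of $G$, so it preserves the class of $G$-invariant tensors. Thus $J^u_\sigma=\sum_k\lambda_k\psi_{t_k}^*g_{s_k}$ is $G$-invariant and independent of $u$, which gives 2). The same is true of the information on the current state, $(\phi^u_t)_*J^u_\sigma=(\psi_t)_*J^u_\sigma$. \hfill$\square$

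\smallskip
Note that (S) alone does not force invariant sensors. Take $\dotex x=u$ on $\RR^2$, with one sensor whose information is $g=e^{2x_2}dx_1^2+e^{2x_1}dx_2^2$. Such a sensor exists by Nash's embedding theorem. Translations multiply each of the two terms by a constant, so in the frame $(e^{-x_2}\partial_1,e^{-x_1}\partial_2)$ the bound does not depend on the state. Yet the curvature $-e^{-2x_1}-e^{-2x_2}$ of $g$ is not constant, so no transitive group preserves $g$.

\section{Conclusion}

We have shown that the Lie group behind the online bound of \cite{bb15} is necessary. For observable reversible systems that are controllable or analytic, its absence makes the Cram\'er-Rao bound impossible to estimate in the worst case, even up to a small power of the elapsed time. With a drift, exact state independence of the information gain still forces a Lie group. Under strong accessibility, input independence characterizes linear systems on homogeneous spaces with compact isotropy and invariant sensors.

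Several questions remain. The exponent $1/64$ has not been optimized. Theorem \ref{thm:main} gives a necessary condition only, and we do not know exactly which Lie group actions allow an approximate online bound. Finally, all results concern deterministic dynamics. With weak process noise, it would be useful to know over what horizon the obstruction of Proposition \ref{prop:bias} persists.

\end{document}
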